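# A Short Proof of the Second-Order Necessary Conditions for Impulsive Control Problems without Normality Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov, Dykhta, and Pereira obtained second-order necessary conditions, with multipliers of bounded index, for impulsive control problems under the Frobenius condition. The reference control is assumed to have finitely many impulses and no singular continuous part. We give a short, self-contained proof under the same hypotheses. If the conditions fail, a negative direction of the second variation can be chosen continuously in the multiplier, and Brouwer's theorem then produces a better admissible process. A change of variables centered at the reference control gives the second variation directly in terms of the original data. The second-order conditions as originally printed need three corrections, which we make and show by examples to be unavoidable.

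**Key Words.** Impulsive control, second-order conditions, abnormal processes, index of a quadratic form, Brouwer fixed-point theorem.

## 1. Introduction

This article concerns the following problem on a fixed time interval:

$$\text{(A)}\quad \min\ L_0(a),\qquad a=(x_0,x_1)=(x(t_0^-),x(t_1^+)),$$

$$\text{s.t.}\quad dx=f(t,x,u)\,dt+G(t,x)\,dw,\qquad t\in[t_0,t_1],$$

$$L_1(a)\le 0,\qquad L_2(a)=0,\qquad dw\in\mathcal K .$$

Here $x\in\mathbb R^n$, $u\in L_\infty^m$, and $w$ is an $\mathbb R^k$-valued function of bounded variation with $w(t_0^-)=0$. The cone $\mathcal K$ consists of the Borel measures on $[t_0,t_1]$ with values in a given closed convex cone $K\subset\mathbb R^k$. The function $L_0$ is scalar, and $p$ denotes the total number of components of $(L_0,L_1,L_2)$.

The hypotheses are those of Ref. 1.

- **(H1)** $L_0,L_1,L_2$ are of class $C^2$.
- **(H2)** For almost every $t$, $f$ is twice differentiable in $(x,u)$. Both $f$ and these derivatives are measurable in $t$ and bounded on bounded sets.
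- **(H3)** $G$ is of class $C^2$.
- **(H4)** The columns of $G$ satisfy the Frobenius condition $G^i_xG^j=G^j_xG^i$.

Let $\xi(t,y,\omega)=z(1)$, where $z$ solves the limiting system

$$dz/d\tau=G(t,z)\omega,\qquad z(0)=y. \tag{1}$$

The map $\xi$ is $C^2$ on its domain, which is open and contains all points with $\omega=0$. By (H4), $G(t,z(\tau))$ solves the variational equation of (1), and $\tau G(t,z(\tau))$ solves the equation for $\partial z/\partial\omega$. Hence

$$\xi_y(t,y,\omega)\,G(t,y)=G(t,\xi(t,y,\omega))=\xi_\omega(t,y,\omega). \tag{2}$$

The trajectory of a process $(x_0,u,w)$ is the function $x$ of bounded variation with $x(t_0^-)=x_0$ and

$$dx_c=f\,dt+G\,dw_c,\qquad x(s^+)=\xi\big(s,x(s^-),dw(\{s\})\big)\quad\forall s\in[t_0,t_1]. \tag{3}$$

The subscript $c$ marks the continuous part of a measure. A process is admissible if it has a trajectory and meets the constraints of (A). We fix an admissible process $(x_0^*,u^*,w^*)$, with trajectory $x^*$ and endpoints $a^*$, and assume the following.

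- **(H5)** $dw^*=v^*(t)\,dt+\sum_{s\in S^*}c^s\delta_s$, where $v^*$ is integrable and $S^*$ is finite.

As in Ref. 1, inactive inequalities are discarded, so that $L_1(a^*)=0$.

**Definition 1.1.** The process $(x_0^*,u^*,w^*)$ is a local minimizer if there is $\varepsilon>0$ with the following property. For each finite-dimensional subspace $U\subset L_\infty^m$ containing $u^*$, there is $\varepsilon_U>0$ such that no admissible process with

$$|a-a^*|<\varepsilon,\quad \|dw-dw^*\|_{C^*}<\varepsilon,\quad u\in U,\quad \|u-u^*\|_\infty<\varepsilon_U$$

has a smaller cost.

Arutyunov, Dykhta, and Pereira (Ref. 1) showed that the second-order inequality at such a minimizer can be met by multipliers whose second variation has index at most the corank of the constraints. Their proof has three layers. First, the flow substitution of Refs. 2–3 removes $G$ from the dynamics. Second, the conditions for the new problem are quoted from Ref. 4, where they rest on an abstract extremal principle. Third, the adjoint system, the critical cone, and the quadratic form are translated back, the last by reference to Ref. 2.

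Extremal principles of this kind are due to Arutyunov (Refs. 5–6; see also Ref. 7). His method penalizes the constraints, passes to the limit in multipliers and subspaces, and uses a second family of perturbed problems to treat a given critical direction. For equality constraints, another route to the index bound constructs a regular zero of the Hessian by induction on the corank (Refs. 8–9).

We replace these constructions by an explicit formula for a negative direction and one application of Brouwer's theorem. We also apply the flow substitution to $w-w^*$ instead of $w$. The reference trajectory and its adjoint are then unchanged, so nothing has to be translated back. Besides Brouwer's theorem, the proof uses only linear algebra, basic facts on integration and differential equations, and the chain rule for functions of bounded variation.

Several ingredients have precedents. Studying a quadratic map through the eigenspaces of its scalar projections over the sphere of covectors is Agrachev's idea (Refs. 10–11). Avakov and Magaril-Il'yaev (Ref. 12), among others, combine Brouwer's theorem with a second-order expansion along one fixed direction; this gives conditions without an index bound. The linearization of our substitution is Goh's transformation (Ref. 13).

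Section 2 states the theorem and compares it with the printed version. Section 3 contains the proof. Section 4 gives three examples showing that the corrections are needed.

## 2. Second-Order Necessary Conditions of Optimality

**2.1. Local Maximum Principle.** For $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in\mathbb R^p$, put

$$F=f(t,x,u)+G(t,x)v,\qquad H=\langle\psi,F\rangle,\qquad l^\lambda=\lambda_0L_0+\langle\lambda_1,L_1\rangle+\langle\lambda_2,L_2\rangle .$$

Omitted arguments are those of the reference process, and the argument $t_1$ refers to values at $t_1^+$. For $s\in S^*$, let $\Gamma_s=\xi(s,\cdot,c^s)$ be the jump map, and let $\Gamma_s',\Gamma_s''$ be its derivatives at $x^*(s^-)$. The adjoint function $\psi$ is defined by

$$-\dot\psi=H_x\ \text{ off } S^*,\qquad \psi(s^-)=(\Gamma_s')^T\psi(s^+),\qquad \psi(t_1^+)=-l^\lambda_{x_1}. \tag{4}$$

It depends linearly on $\lambda$. Its jump rule amounts to integrating the adjoint of (1) backward along the jump arc.

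**Definition 2.1.** The set $\Lambda$ consists of the unit vectors $\lambda$ with $\lambda_0\ge0$, $\lambda_1\ge0$ for which

$$\psi(t_0^-)=l^\lambda_{x_0},\qquad H_u(t)=0\ \text{ a.e.}, \tag{5}$$

$$\langle H_v(t),v\rangle\le0\qquad\forall (t,v)\in[t_0,t_1]\times K, \tag{6}$$

$$\langle H_v(t),(dw^*/d|w^*|)(t)\rangle=0\qquad |dw^*|\text{-a.e.} \tag{7}$$

**2.2. Critical Cone.** Let $B(t,x,u)$ be the matrix with columns

$$B^i=f_xG^i-G^i_xf-G^i_t .$$

By (2) and (4), the function $H_v=G^T\psi$ has no jumps. It is therefore absolutely continuous, and (H4) gives

$$\dot H_v=-B^T\psi .$$

We also regard $\dot H_v$ as a function of $(t,x,\psi,u)$. The coefficient of $v$ in its formal time derivative is denoted by $(\ddot H_v)_v$. Thus

$$\omega^T(\ddot H_v)_v\,\omega=-\langle\psi,(B\omega)_xG\omega-(G\omega)_xB\omega\rangle .$$

A variation is an element $\zeta=(\delta x_0,\delta u,\delta w,h)$ of

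$$X=\mathbb R^n\times L_\infty^m\times L_\infty^k\times\mathbb R^k .$$

It determines $\delta x$ through

$$\dot{\delta x}=F_x\delta x+F_u\delta u+B\,\delta w\ \text{ off }S^*,\qquad \delta x(s^+)=\Gamma_s'\delta x(s^-),\qquad \delta x(t_0^-)=\delta x_0. \tag{8}$$

Put

$$\delta x_1=\delta x(t_1^+),\qquad \delta b=(\delta x_0,\ \delta x_1+G(t_1)h),\qquad A_i\zeta=L_{ia}(a^*)\,\delta b,$$

and let $A=(A_0,A_1,A_2):X\to\mathbb R^p$. Let $C\subset X$ be the convex cone of variations in which $\delta w$ has bounded variation and

$$\delta w(t_0^-)=0,\qquad \delta w(t_1^+)=h,\qquad d(\delta w)\in\mathcal K+\mathrm{Lin}\{dw^*\}.$$

**Definition 2.2.** The critical cone is

$$\mathcal K_{cr}=\{\zeta\in C:\ A_0\zeta\le0,\ A_1\zeta\le0,\ A_2\zeta=0\}.$$

**2.3. Quadratic Form.** For $\lambda\in\mathbb R^p$ and $\zeta\in X$, let

$$\begin{aligned}\Omega^\lambda(\zeta)={}&\delta b^Tl^\lambda_{aa}\delta b-\big(2\delta x_1+G(t_1)h\big)^TH_{xv}(t_1)h\\&-\int_{t_0}^{t_1}Q^\lambda(\delta x,\delta u,\delta w)\,dt-\sum_{s\in S^*}\big\langle\psi(s^+),\Gamma_s''[\delta x(s^-)]^2\big\rangle,\end{aligned} \tag{9}$$

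where

$$\begin{aligned}Q^\lambda={}&\delta x^TH_{xx}\delta x+2\delta x^TH_{xu}\delta u+\delta u^TH_{uu}\delta u\\&-2\delta w^T(\dot H_v)_x\delta x-2\delta w^T(\dot H_v)_u\delta u-\delta w^T(\ddot H_v)_v\delta w .\end{aligned}$$

Since (9) is linear in $\lambda$, we may write $\Omega^\lambda=\langle\lambda,\Omega\rangle$ with a quadratic map $\Omega:X\to\mathbb R^p$.

**2.4. Main Result.** Let $N=K\cap(-K)$, and put

$$X_\pi=\{\zeta\in X:\ \delta w(t)\in N\text{ a.e.},\ h\in N\},$$

$$\mathcal A=(A_1,A_2)|_{X_\pi},\qquad \mathcal K_\pi=\ker\mathcal A,\qquad d=\operatorname{codim}\operatorname{Im}\mathcal A .$$

The index of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. Let $\Lambda_a$ be the set of $\lambda\in\Lambda$ for which the index of $\Omega^\lambda$ on $\mathcal K_\pi$ is at most $d$.

**Theorem 2.1.** Assume (H1)–(H5), and let $(x_0^*,u^*,w^*)$ be a local minimizer of (A). Then $\Lambda_a\ne\emptyset$, and

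$$\max_{\lambda\in\Lambda_a}\Omega^\lambda(\zeta)\ge0\qquad\forall\zeta\in\mathcal K_{cr}. \tag{10}$$

**Remark 2.1.** This is Theorem 2.1 of Ref. 1 with three corrections. Section 4 shows that the theorem is false if any one of them is left out.

- (a) The term $2\delta x_1^Tl^\lambda_{x_1x_1}G(t_1)h$ of $\delta b^Tl^\lambda_{aa}\delta b$ is missing from formula (27) there.
- (b) The sum over $S^*$ in that formula has the wrong sign; see Remark 2.2.
- (c) When the index is computed, the projection $\pi$ onto $N$ must be applied to $\delta w$ and $h$ in the quadratic form as well as in the linearized constraints. Restricting to $X_\pi$ has this effect.

With (a) and (b) corrected, $\Omega^\lambda$ is the second variation of $l^\lambda$, which is the form used in the proof in Ref. 1 (its formula (46)).

We also take the jumps of $\psi$ from equation (17) of Ref. 1, since the sum in its formula (16) has the sign reversed. The remaining differences only strengthen the statement. We do not require $K$ to be pointed, critical variations may jump outside $S^*$, and $\mathcal A$ is taken on $X_\pi$ rather than on its own kernel.

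**Remark 2.2.** In Ref. 1, $\xi$ is taken to be globally defined, and the jump terms are written with a matrix $\Psi^\lambda$. To compare the notations, let $\delta z$ and $q$ solve the variational and adjoint equations of (1). Differentiating the product of $q$ with the second variation of $z$ gives

$$\langle q(1),\xi_{yy}[\delta z(0)]^2\rangle=\int_0^1\langle q,(G\omega)_{xx}[\delta z]^2\rangle\,d\tau .$$

Formula (28) of Ref. 1 therefore says that

$$\delta x^T\Psi^\lambda(t)\delta x=-\langle\psi(t),\xi_{yy}[\xi_y^{-1}\delta x]^2\rangle,$$

with derivatives taken at the point $(t,y,w^*(t))$ where $\xi=x^*(t)$. Now differentiate the identity $\xi(s,\cdot,w^*(s^+))=\Gamma_s\circ\xi(s,\cdot,w^*(s^-))$ twice. It follows that the jump of $\delta x^T\Psi^\lambda\delta x$ at $s$ equals $-\langle\psi(s^+),\Gamma_s''[\delta x(s^-)]^2\rangle$. These jumps are added in (9) and subtracted in Ref. 1.

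## 3. Proof of Theorem 2.1

Steps 1 and 2 prove an abstract extremal principle. Steps 3 and 4 apply it to (A).

**Step 1. A Continuous Choice of Negative Directions.**

**Proposition 3.1.** Let $T(\lambda)$ be symmetric operators on a finite-dimensional Euclidean space $E$, depending linearly on $\lambda\in\mathbb R^p$, and let $e_0\in E$ be a unit vector. Let $\Theta$ be a compact set of unit vectors in an $r$-dimensional subspace of $\mathbb R^p$. Suppose that, for each $\lambda\in\Theta$, either $\langle T(\lambda)e_0,e_0\rangle<0$ or $T(\lambda)$ has at least $r$ negative eigenvalues. Then there is a continuous map $e:\mathbb R^p\to E$ such that

$$\langle e(\lambda),e_0\rangle\ge0\ \text{ on }\mathbb R^p,\qquad \langle T(\lambda)e(\lambda),e(\lambda)\rangle<0\ \text{ on }\Theta .$$

**Proof.** By compactness, there is $c>0$ such that, at each $\lambda\in\Theta$, either $\langle T(\lambda)e_0,e_0\rangle<-2c$ or $T(\lambda)$ has at least $r$ eigenvalues below $-2c$.

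Let $M(\lambda)$ be the positive part of $-T(\lambda)-cI$. It is Lipschitz in $\lambda$, because taking the positive part is the Euclidean projection onto the convex cone of positive semidefinite matrices. Moreover,

$$\langle T(\lambda)\mu,\mu\rangle\le-c|\mu|^2\qquad\forall\mu\in\operatorname{Im}M(\lambda). \tag{11}$$

We claim that there are vectors $\eta$ arbitrarily close to $e_0$ with $M(\lambda)\eta\neq0$ for all $\lambda\in\Theta$. Where the first alternative holds, $\langle M(\lambda)e_0,e_0\rangle>c$. Thus every $\eta$ in a fixed neighborhood of $e_0$ works for these $\lambda$.

The remaining points form a subset $\Theta'$ of a sphere of dimension $r-1$. Cover it by $O(\delta^{1-r})$ balls of radius $\delta$ with centers $\lambda^j\in\Theta'$. If $|\eta|\le2$ and $M(\lambda)\eta=0$ for some $\lambda\in\Theta'$, then $|M(\lambda^j)\eta|=O(\delta)$ for some $j$. Since $M(\lambda^j)$ has at least $r$ eigenvalues above $c$, this confines $\eta$ to a set of volume $O(\delta^r)$. The total volume is $O(\delta)$. Letting $\delta\to0$, we see that these $\eta$ form a null set, and the claim follows.

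For $\eta$ as in the claim, put

$$\mu(\lambda)=M(\lambda)\eta,\qquad e(\lambda)=\mu(\lambda)+|\eta-e_0|\,|\mu(\lambda)|\,e_0 .$$

Then $\langle e,e_0\rangle\ge\langle\mu,\eta\rangle\ge0$. On $\Theta$, (11) gives

$$\langle Te,e\rangle\le\big(-c+O(|\eta-e_0|)\big)|\mu|^2$$

uniformly in $\lambda$. This is negative if $\eta$ is close enough to $e_0$. □

**Step 2. The Extremal Principle.** In this step, $X$ is any normed space, $C\subset X$ is a convex cone, and $X_0\subset C$ is a linear subspace. The map $\varphi=(\varphi_0,\varphi_1,\varphi_2)$ takes values in $\mathbb R^p$, is continuous near $0\in X$, and satisfies

$$\varphi(\zeta)=A\zeta+\tfrac12\Omega(\zeta)+o(\|\zeta\|^2), \tag{12}$$

with $A$ linear and $\Omega$ quadratic. Minimality is expressed by the following condition.

- **(M)** For any $\zeta_1,\dots,\zeta_j\in C$, the system $\varphi_0<0$, $\varphi_1\le0$, $\varphi_2=0$ has no solution $\sum\alpha_i\zeta_i$ with all $\alpha_i\ge0$ sufficiently small.

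Put

$$P=\{(y_0,y_1,y_2)\in\mathbb R^p:\ y_0\ge0,\ y_1\ge0,\ y_2=0\},\qquad r=\operatorname{codim}AX_0 .$$

**Proposition 3.2.** Assume (M), and let $\bar\zeta\in C$ satisfy $-A\bar\zeta\in P$. Then there is a unit vector $\lambda$ such that:

- (i) $\langle\lambda,\cdot\rangle\ge0$ on $AC+P$;
- (ii) $\langle\lambda,\Omega(\bar\zeta)\rangle\ge0$;
- (iii) the index of $\langle\lambda,\Omega\rangle$ on $X_0\cap\ker A$ is less than $r$.

**Proof.** The unit vectors satisfying (i) form a compact, possibly empty, subset $\Theta$ of the $r$-dimensional space $(AX_0)^\perp$. Suppose that each of them violates (ii) or (iii).

Failure of (ii) is an open condition on $\lambda$, and so is negative definiteness on a given finite-dimensional subspace. By compactness, there is a single finite-dimensional space $V\subset X_0\cap\ker A$ such that each $\lambda\in\Theta$ either violates (ii) or gives index at least $r$ on $V$.

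Apply Proposition 3.1 to the forms $(\alpha,\zeta)\mapsto\langle\lambda,\Omega(\alpha\bar\zeta+\zeta)\rangle$ on the Euclidean product $\mathbb R\times V$, with $e_0=(1,0)$. Composing with $(\alpha,\zeta)\mapsto\alpha\bar\zeta+\zeta$, we obtain a continuous map $e:\mathbb R^p\to\mathbb R_+\bar\zeta+V$ with

$$-Ae(\lambda)\in P\ \text{ on }\mathbb R^p,\qquad \langle\lambda,\Omega(e(\lambda))\rangle<0\ \text{ on }\Theta .$$

For every unit vector $\lambda$, there are now $\sigma\in C$ and $\kappa\in P$ with

$$\big\langle\lambda,\ A\sigma+\kappa+\tfrac12\Omega(e(\lambda))\big\rangle<0. \tag{13}$$

Indeed, on $\Theta$ take $\sigma=0$, $\kappa=0$, and off $\Theta$ take a large multiple of a pair violating (i). The same pair works for nearby $\lambda$. A finite partition of unity on the sphere, extended by nonnegative continuous functions to the ball, thus gives continuous maps $\sigma(\lambda)\in C$ and $\kappa(\lambda)\in P$ on $|\lambda|\le1$ that satisfy (13) for $|\lambda|=1$.

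For small $\varepsilon>0$ and $|\lambda|\le1$, define

$$\zeta_\varepsilon(\lambda)=\varepsilon e(\lambda)+\varepsilon^2\sigma(\lambda),$$

$$\Phi_\varepsilon(\lambda)=\varphi(\zeta_\varepsilon(\lambda))-\varepsilon Ae(\lambda)+\varepsilon^2\kappa(\lambda)+(\varepsilon^3,0,0).$$

By (12), $\varepsilon^{-2}\Phi_\varepsilon\to A\sigma+\kappa+\frac12\Omega(e)$ uniformly as $\varepsilon\to0$. Hence $\langle\lambda,\Phi_\varepsilon(\lambda)\rangle<0$ on the unit sphere for all small $\varepsilon$.

It follows that $\Phi_\varepsilon$ has a zero in the ball. Otherwise, Brouwer's theorem would give a fixed point of $\Phi_\varepsilon/|\Phi_\varepsilon|$, which would be a unit vector with $\langle\lambda,\Phi_\varepsilon(\lambda)\rangle>0$. At a zero,

$$\varphi(\zeta_\varepsilon(\lambda))\in-P-(\varepsilon^3,0,0).$$

But $\zeta_\varepsilon(\lambda)$ is a combination, with nonnegative coefficients of size $O(\varepsilon)$, of finitely many fixed elements of $C$. These are $\bar\zeta$, the vectors of a basis of $V$ and their negatives, and the vectors used to build $\sigma$. This contradicts (M). □

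**Step 3. The Endpoint Map of Problem (A).** We look for trajectories in the form $x=\xi(t,y,w-w^*)$. Put

$$g(t,y,u,\omega)=\xi_y^{-1}\,[f(t,\xi,u)-\xi_t],$$

with $\xi$ and its derivatives taken at $(t,y,\omega)$. For $\zeta\in X$, consider

$$\begin{gathered}\dot y=g(t,y,u^*+\delta u,\delta w)+G(t,y)v^*\ \text{ off }S^*,\\ y(s^+)=\Gamma_s(y(s^-)),\quad s\in S^*,\qquad y(t_0^-)=x_0^*+\delta x_0 .\end{gathered} \tag{14}$$

Since $g(t,y,u,0)=f(t,y,u)$, the solution for $\zeta=0$ is $x^*$. Near it, the right-hand side is Lipschitz in $(y,u,\omega)$ with the integrable constant $O(1+|v^*(t)|)$, and the finitely many maps $\Gamma_s$ are $C^2$. By Gronwall's inequality, $y$ exists for small $\zeta$ and is a Lipschitz function of $\zeta$ in the uniform norm. Therefore

$$\varphi_i(\zeta)=L_i\big(x_0^*+\delta x_0,\ \xi(t_1,y(t_1^+),h)\big)-L_i(a^*),\qquad i=0,1,2,$$

defines a continuous map near $0\in X$.

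**Proposition 3.3.** The map $\varphi$ satisfies (M) for the cone $C$ of Section 2.2.

**Proof.** Let $\zeta=\sum\alpha_i\zeta_i$, with fixed $\zeta_i\in C$ and small $\alpha_i\ge0$. Put $u=u^*+\delta u$ and $w=w^*+\delta w$. We have $d(\delta w)\in\mathcal K+\gamma\,dw^*$ with $|\gamma|\le1$, so $dw\in\mathcal K$.

We check that $x=\xi(t,y,\delta w)$ satisfies (3). For a $C^1$ map $\xi$ and a function $Z$ of bounded variation, the continuous part of $d\xi(Z)$ is $\xi'(Z)\,dZ_c$ (Ref. 14, Theorem 3.96). With (2), this gives

$$dx_c=\xi_t\,dt+\xi_y\big(g+G(t,y)v^*\big)dt+\xi_\omega\,d(\delta w)_c=f(t,x,u)\,dt+G(t,x)\,dw_c .$$

At any time $s$, let $c$ and $c'$ be the jumps, possibly zero, of $w^*$ and $\delta w$. The curve

$$\tau\mapsto\xi\big(s,\ \xi(s,y(s^-),\tau c),\ \delta w(s^-)+\tau c'\big),\qquad 0\le\tau\le1,$$

joins $x(s^-)$ to $x(s^+)$. By (2), it solves (1) with $\omega=c+c'$. This is the jump rule in (3).

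Thus $\varphi(\zeta)$ lists the cost increment and the constraint values of the process $(x_0^*+\delta x_0,u,w)$. The control $u$ stays in a fixed finite-dimensional space, and $(a,u,dw)\to(a^*,u^*,dw^*)$ in norm as $\alpha\to0$. Definition 1.1 now gives (M). □

**Proposition 3.4.** The map $\varphi$ satisfies (12), with $A$ and $\Omega$ as in Section 2. Moreover, for every $\lambda\in\mathbb R^p$,

$$\langle\lambda,A\zeta\rangle=\langle l^\lambda_{x_0}-\psi(t_0^-),\delta x_0\rangle-\int_{t_0}^{t_1}(H_u\delta u-\dot H_v\delta w)\,dt-H_v(t_1)h. \tag{15}$$

**Proof.** Along a solution $z$ of (1), the functions $Y=\xi_y(t,y,\tau\omega)$ and $\theta=\xi_t(t,y,\tau\omega)$ satisfy

$$dY/d\tau=(G\omega)_xY,\qquad d\theta/d\tau=(G\omega)_x\theta+G_t\omega .$$

Consequently,

$$\frac{d}{d\tau}\,g(t,y,u,\tau\omega)=\frac d{d\tau}\,Y^{-1}\big[f(t,z,u)-\theta\big]=Y^{-1}B(t,z,u)\,\omega. \tag{16}$$

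Write $y=x^*(t)+\Delta$, $u=u^*(t)+\delta u$, and $\rho=|\Delta|+|\delta u|+|\omega|$. Then

$$z=x^*+\Delta+\tau G\omega+O(\rho^2),\qquad Y^{-1}=I-\tau(G\omega)_x+O(\rho^2).$$

By (H2) and (H3), $B$ is differentiable in $(x,u)$, with derivative bounded on bounded sets. Integrating (16) over $[0,1]$ therefore gives

$$g=f(t,y,u)+B\omega+(B\omega)_x\Delta+(B\omega)_u\delta u+\tfrac12\big[(B\omega)_xG\omega-(G\omega)_xB\omega\big]+o(\rho^2). \tag{17}$$

The remainder in (17), and the one in the second-order Taylor formula for $F(t,y,u,v^*)$, are $o(\rho^2)$ for almost every $t$. Both are bounded by a constant times $(1+|v^*(t)|)\rho^2$.

Now let $y$ solve (14), so that $\Delta=y-x^*=O(\|\zeta\|)$. By (17), the linearization of (14) is (8). Gronwall's inequality gives $\Delta=\delta x+O(\|\zeta\|^2)$ uniformly, and in particular $\varphi'(0)=A$. By (4) and (17),

$$\frac d{dt}\langle\psi,\Delta\rangle=H_u\delta u-\dot H_v\delta w+\tfrac12Q^\lambda(\delta x,\delta u,\delta w)+o(\|\zeta\|^2)\quad\text{a.e.}, \tag{18}$$

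$$\langle\psi,\Delta\rangle\Big|_{s^-}^{s^+}=\tfrac12\big\langle\psi(s^+),\Gamma_s''[\delta x(s^-)]^2\big\rangle+o(\|\zeta\|^2),\qquad s\in S^*. \tag{19}$$

By dominated convergence, the remainder in (18) is still $o(\|\zeta\|^2)$ after integration.

Finally, expanding $\xi(t_1,\cdot,\cdot)$ and $l^\lambda$ to second order gives

$$\begin{aligned}\langle\lambda,\varphi(\zeta)\rangle={}&\langle l^\lambda_{x_0},\delta x_0\rangle-\big\langle\psi(t_1^+),\ \Delta(t_1^+)+Gh+(Gh)_x(\delta x_1+\tfrac12Gh)\big\rangle\\&+\tfrac12\delta b^Tl^\lambda_{aa}\delta b+o(\|\zeta\|^2),\end{aligned}$$

where $G$ is taken at $t_1$. Substitute the value of $\langle\psi,\Delta\rangle(t_1^+)$ obtained by integrating (18) and adding the jumps (19). The linear terms are the right-hand side of (15), and the quadratic terms are $\frac12\Omega^\lambda(\zeta)$. Since $\lambda$ is arbitrary, (12) follows. □

**Step 4. Identification of the Multiplier.** Let $X_0$ consist of the $\zeta\in X_\pi$ for which $\delta w$ is a step function. Jumps at $t_0$ and $t_1$ are allowed, so $X_0\subset C$. Given $\bar\zeta\in\mathcal K_{cr}$, Propositions 3.2–3.4 yield a unit vector $\lambda$ with properties (i)–(iii). By (ii), $\Omega^\lambda(\bar\zeta)\ge0$. We show that $\lambda\in\Lambda_a$.

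*Local maximum principle.* Property (i) gives $\lambda_0\ge0$ and $\lambda_1\ge0$. After an integration by parts in (15), it also gives

$$\langle l^\lambda_{x_0}-\psi(t_0^-),\delta x_0\rangle-\int_{t_0}^{t_1}H_u\delta u\,dt-\int_{[t_0,t_1]}H_v\,d(\delta w)\ge0\qquad\forall\zeta\in C .$$

Since $\delta x_0$ and $\delta u$ are free, (5) holds. Taking $d(\delta w)=v\delta_t$ with $v\in K$ gives (6). Taking $d(\delta w)=\pm dw^*$ gives $\int H_v\,dw^*=0$. Together with (6), this implies (7), because $v^*(t)\in K$ a.e. and $c^s\in K$. Thus $\lambda\in\Lambda$.

*Index.* Give $X_\pi$ the weaker norm in which $\delta w$ is measured in $L_2$. By (8) and (9), $A$ and $\Omega^\lambda$ remain continuous. The subspace $X_0$ is now dense, so the finite-dimensional spaces $AX_0$ and $AX_\pi$ coincide. Choose a linear right inverse $A^+:AX_\pi\to X_0$ of $A$.

Put $W=X_\pi\cap\ker A$. If $\zeta_j\in X_0$ converge to $\zeta\in W$, then so do the vectors $\zeta_j-A^+A\zeta_j\in X_0\cap\ker A$. Negative definiteness on a finite-dimensional space survives a small perturbation of its basis. Hence (iii) shows that the index of $\Omega^\lambda$ on $W$ is at most $r-1$. The codimension of $W$ in $\mathcal K_\pi$ is

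$$\dim AX_\pi-\dim\operatorname{Im}\mathcal A=(p-r)-(p-1-d)=d+1-r .$$

The index on $\mathcal K_\pi$ is therefore at most $(r-1)+(d+1-r)=d$, and $\lambda\in\Lambda_a$.

Taking $\bar\zeta=0$ shows that $\Lambda_a\ne\emptyset$. The set $\Lambda$ is compact, and having index greater than $d$ is an open condition on $\lambda$. So $\Lambda_a$ is compact, and the maximum in (10) is attained. This completes the proof of Theorem 2.1. □

## 4. Examples

The examples correspond to items (a)–(c) of Remark 2.1. In each, the time interval is $[0,1]$, $k=1$, $K=[0,\infty)$, and the data do not depend on $u$.

**Example 4.1.** Minimize $(x_1-x_0)^2$ subject to $dx=dw$, with $x$ scalar and free endpoints. The zero process is a global minimizer. Here $\Lambda=\{1\}$, $\psi=0$, $\delta x\equiv\delta x_0$, and (9) gives $\Omega^\lambda=2h^2$.

Without the term in (a), the form would be $2h^2-4\delta x_0h$. This equals $-2$ on the critical variation $\delta x_0=1$, $\delta w(t)=t$, $h=1$.

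**Example 4.2.** Let $x=(\alpha,\beta)$ have free endpoints. Minimize $\beta(1^+)-\beta(0^-)$ subject to

$$d\alpha=0,\qquad d\beta=\alpha^2\,dw .$$

The cost is nonnegative, so $x^*=0$, $dw^*=\delta_{1/2}$ is a global minimizer. Here $\Lambda=\{1\}$, $\psi=(0,-1)$, and $\Gamma_{1/2}(\alpha,\beta)=(\alpha,\beta+\alpha^2)$.

On the critical variation $\delta x_0=(1,0)$, $\delta w=0$, $h=0$, only the jump term of (9) is nonzero, and $\Omega^\lambda=2$. The opposite sign would give $-2$.

**Example 4.3.** Minimize $\alpha(1^+)+\beta(1^+)$ subject to

$$d\alpha=dw,\qquad d\beta=-\alpha^2\,dt,\qquad \alpha(0^-)=\beta(0^-)=0 .$$

The cost is at least $w(1^+)-w(1^+)^2$, so the zero process is a local minimizer. Here $N=\{0\}$, $d=0$, and every $\lambda\in\Lambda$ has $\lambda_0>0$.

Suppose that $\delta w$ were projected onto $N$ only in the linearized constraints. Then every variation with $\delta x_0=0$, $h=0$, and arbitrary $\delta w\in L_\infty$ would count toward the index. On these variations,

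$$\Omega^\lambda=-2\lambda_0\int_0^1\delta w^2\,dt .$$

The index would be infinite for every multiplier, and $\Lambda_a$ would be empty.
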